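\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Det}{\mathrm{det}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\reg}[1]{\mathsf{#1}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}

\title{Low-rank states can be consistently purified online}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

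\begin{abstract}
The random purification channel turns $n$ copies of an unknown mixed state into $n$ copies of one random purification. This consistency across copies is what reduces mixed state tomography to pure state tomography. The channel reads its whole input before producing any output. We ask how far the output must lag behind the input when the copies arrive one at a time.

We study purifiers whose outputs have average infidelity $\eps$ with a common purification, and which are \emph{lossless}, meaning that their outputs never leave the support of the state. For all states of rank at most $r$, in any dimension $d$, a delay of $O(r^2\log^2(n)/\eps^2)$ copies suffices. When $2\le r<d$, $\eps$ is below a constant, and $\log n\ge\mathrm{poly}(r/\eps)$, we determine the optimal delay up to universal constants: it is
\[
\Theta\big((r\log n)^{3/2}/\sqrt{\eps}\big).
\]
The lower bound combines a conservation law with an uncertainty relation at every time scale. For $d\ge n^{13}$ it also covers lossy purifiers, bounding the delay plus the expected number of lost copies. The upper bound passes quantum reference frames down a binary tree.
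\end{abstract}

\tableofcontents

\section{Introduction}

A \emph{purification} of a mixed state $\rho\in\C^{d\times d}$ is a pure state on two registers $\reg{AB}$ whose marginal on $\reg A$ is $\rho$. Tang, Wright, and Zhandry showed that copies of an unknown state can be converted into copies of a purification, provided that the purification is random.

\begin{theorem}[Random purification {\cite{TWZ25}, \cite[Theorem 1.1]{PSTW25}}]\label{thm:twz}
For all $n$ and $r\le d$, there is a channel $\Phi$ such that $\Phi(\rho^{\otimes n})=\E\proj{\psi}^{\otimes n}$ for every $\rho$ of rank at most $r$. Here $\ket\psi\in\C^d\otimes\C^r$ is a uniformly random purification of $\rho$.
\end{theorem}

Pelecanos, Spilecki, Tang, and Wright~\cite{PSTW25} used this channel to reduce mixed state tomography to pure state tomography. Their first algorithm measures the purified copies separately, and they propose that entanglement helps in tomography because it makes the purification \emph{consistent} across copies. The channel has since been simplified~\cite{GML25,LT26}, generalized~\cite{WW25,Gol26}, and applied to cloning~\cite{FGSS26}.

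The copies entering $\Phi$ can be produced one at a time, and in~\cite{PSTW25} the copies leaving it are consumed one at a time. Only $\Phi$ needs them all at once. This suggests a question which, to our knowledge, has not been asked.
\begin{center}
\emph{If the copies of $\rho$ arrive in a stream, how soon can consistently purified copies be sent on?}
\end{center}

\begin{definition}[Online purifier]\label{def:online}
A \emph{purifier with delay $L$} reads $n$ registers of dimension $d$ in order and emits $n$ pairs $\reg A_t\reg B_t\cong\C^d\otimes\C^r$ in order. It must emit pair $t$ before reading input $t+L+1$. Its memory and computation are unrestricted. Let $\omega$ be its output on $\rho^{\otimes n}$.
\begin{itemize}
\item It has \emph{error} at most $\eps$ on $\rho$ if there are a random state $\omega'$ and a random purification $\ket\psi$ of $\rho$, jointly distributed, such that
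\[
\E\omega'=\omega\qquad\text{and}\qquad \E\,\frac1n\sum_{t=1}^n\bra\psi\omega'_{\reg A_t\reg B_t}\ket\psi\ge1-\eps.
\]
\item Its \emph{loss} on $\rho$ is $\sum_t\tr((I-\Pi)\,\omega_{\reg A_t})$, where $\Pi$ projects onto the support of $\rho$. It is \emph{lossless} on $\rho$ if this is zero.
\end{itemize}
\end{definition}

Any purifier whose registers $\reg A_t$ have marginal $\rho$ is lossless. Some condition of this kind is needed. Without it, a purifier on a very long stream could emit garbage while performing tomography, and then prepare its remaining outputs from a classical description. It is also necessary to allow some error: for $2\le r<d$, producing the exact output of Theorem~\ref{thm:twz} takes delay $n-1$ (Proposition~\ref{prop:exact}).

\subsection{Purification with polylogarithmic delay}

Applying $\Phi$ to short blocks gives each block its own independent purification. We can repair this by sacrificing a few pairs from two blocks to estimate the unitary on $\reg B$ that relates them. If each block is aligned with the previous one, the errors accumulate along the whole stream. We therefore arrange the blocks in a tree, as in Figure~\ref{fig:tree}. Each output is then $O(\log n)$ alignments from the root, and only $O(\log n)$ blocks are held at a time.

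\begin{figure}[ht]
\centering
\fbox{\parbox{0.93\textwidth}{
Place $2k$ copies of a purification of $\rho$ at the root of a binary tree of depth $h$. Traverse the tree depth-first. On entering a new node:
\begin{enumerate}
\item Read $3k$ copies of $\rho$ if the node is internal, or $k+b$ copies if it is a leaf. Apply $\Phi$ to them.
\item Compare $k$ of the new pairs with $k$ of the parent's pairs, obtaining a unitary $Y$.
\item Randomly permute the $2k$ measured $\reg A$ registers and emit them with blank $\reg B$ registers.
\item Rotate the $\reg B$ registers of the other new pairs by $Y$. Keep them if the node is internal, and emit them if it is a leaf.
\end{enumerate}}}
\caption{The tree purifier. The comparison in Step 2 is defined in Section~\ref{sec:compare}.}
\label{fig:tree}
\end{figure}

\begin{theorem}[Online purification]\label{thm:simple}
Let $n\ge2$, $2\le r\le d$, and $0<\eps\le1/2$. There is a purifier with delay
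\[
L=O\Big(\frac{r^2\log^2 n}{\eps^2}\Big)
\]
which has error at most $\eps$ on every $\rho$ of rank at most $r$. The joint state of $\reg A_1\cdots\reg A_n$ is exactly $\rho^{\otimes n}$, so the purifier is lossless.
\end{theorem}

The bound does not depend on $d$ because the comparison acts on the $\reg A$ registers only through linear combinations of permutations. The same principle underlies the dimension reduction of Yoshida, Soeda, and Murao~\cite{YSM23} and of Lowe and Tan~\cite{LT26}. Streaming algorithms for Schur sampling and tomography~\cite{HCT+24} also read their input one copy at a time, but they answer only at the end. We know of no earlier bound on the delay of lossless purification other than the trivial one.

\subsection{The optimal delay}

One might expect that a fixed stock of purified pairs could serve as a reference forever, making the delay independent of $n$. This is impossible.

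\begin{theorem}[Lower bound]\label{thm:lower}
There are universal constants $c,\eps_0>0$ such that the following holds. Let $2\le r<d$, $0<\eps\le\eps_0$, and $n\ge(r^3/\eps)^4$. Suppose a purifier with delay $L$ has error at most $\eps$ and loss at most $\Lambda$ on $\Pi/r$, for every rank-$r$ projector $\Pi$. If $\Lambda=0$, or if $d\ge n^{13}$, then
\[
L+\Lambda\ge c\cdot\frac{(r\log n)^{3/2}}{\sqrt\eps}.
\]
\end{theorem}

For long streams, this bound is tight in every parameter, with no assumption on the eigenvalues of $\rho$.

\begin{theorem}[Matching upper bound]\label{thm:upper}
There is a universal constant $C$ such that the following holds. Let $2\le r\le d$, $0<\eps\le1/2$, and $\log n\ge(r/\eps)^C$. There is a purifier with delay
\[
L\le C\cdot\frac{(r\log n)^{3/2}}{\sqrt\eps}
\]
which is lossless and has error at most $\eps$ on every $\rho$ of rank at most $r$.
\end{theorem}

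Here is an informal account of the exponent $3/2$. Fix a vector $u$ in the support of $\rho$. A lossless purifier cannot create copies of $u$, so the number it has read minus the number it has emitted is nonnegative. This stock has size about $L/r$. The number of copies of $u$ emitted during an interval is conjugate to the phase that the purification gives to $u$ in that interval. If the stock fluctuates by $\Delta$ at some time scale, then the phase fluctuates by at least $1/\Delta$ at that scale.

There are $h\approx\log n$ scales. The stock must be nonnegative at the \emph{worst} time, so its fluctuations add linearly and $h\Delta\lesssim L/r$. The phase must be accurate at a \emph{typical} time, so its fluctuations add in squares and $h/\Delta^2\lesssim\eps/r$. Eliminating $\Delta$ gives the bound.

The purifier of Theorem~\ref{thm:upper} replaces the blocks in the upper part of the tree with more accurate reference frames. Two ingredients are borrowed. Using the regular representation as a reference frame under a conservation law is standard~\cite{KMP04,BRS07}, and our frame states are a variant of those used for unitary estimation by Kahn~\cite{Kah07} and by Yang, Renner, and Chiribella~\cite{YRC20}. Our task is to build these frames on an unknown subspace out of the stream itself, and to store many of them in one shared set of registers.

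\subsection{Discussion}

\paragraph{Long-range order.}
A consistent purification is a form of long-range order along the stream, and Theorem~\ref{thm:lower} is a statement of Mermin--Wagner type. The idea of applying an uncertainty relation at every scale goes back to Pitaevskii and Stringari~\cite{PS91}. The closest operational results we know concern the degradation of reference frames~\cite{BRST06} and the coherence of lasers~\cite{BSBW21}. The latter work finds a coherence of order $\mu^4$ for a laser storing $\mu$ excitations, assuming that the beam's statistics resemble those of an ideal laser. We make no such assumption. For fixed $r$ and small fixed $\eps$, a stock of $L$ copies keeps $\exp(\Theta(L^{2/3}))$ outputs consistent.

\paragraph{Private counting.}
Our trees resemble the binary tree mechanism for private continual counting~\cite{DNPR10,CSS11}. With Gaussian noise, that mechanism has worst-case error $O(\log^{3/2}n)$ for the reason sketched above. We recall a matching lower bound for counting being announced by Bairaktari and Larsen. We do not use it and have not compared the proofs.

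\paragraph{Open problems.}
Theorem~\ref{thm:upper} needs very long streams. For shorter streams with $n\ge(r^3/\eps)^4$, Theorems~\ref{thm:simple} and~\ref{thm:lower} leave a gap of $O(\sqrt{r\log n}/\eps^{3/2})$. We do not know whether the optimal delay can be achieved with $\reg A$-marginal exactly $\rho^{\otimes n}$. We also make no claim about gate complexity.

\subsection{Organization}
Section~\ref{sec:prelim} develops the tools shared by our two purifiers. Sections~\ref{sec:simple}, \ref{sec:lower}, and~\ref{sec:upper} prove Theorems~\ref{thm:simple}, \ref{thm:lower}, and~\ref{thm:upper}, respectively.

\section{Preliminaries}\label{sec:prelim}

Logarithms are base $2$. We abbreviate $\proj\psi$ to $\psi$ and write $\delta(\psi,\phi)=1-|\langle\psi|\phi\rangle|^2$. Since $\delta(\psi,\phi)=\|\psi-\phi\|_\infty^2=\frac12\|\psi-\phi\|_F^2$, the function $\sqrt\delta$ is a metric, and
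\begin{equation}\label{eq:triangle}
I-\phi\preceq2(I-\psi)+2\delta(\psi,\phi)\,I.
\end{equation}
We identify a $j\times r$ matrix $M$ with the vector $\sum_{a,a'}M_{aa'}\ket a_{\reg A}\ket{a'}_{\reg B}$. \emph{Rotating by $Y\in U(r)$} means the map $M\mapsto MY$, which acts only on $\reg B$. For $j\le r$, the purifications of a state $\sigma$ on $\C^j$ are the matrices $\sqrt\sigma\,V$ with $VV^\dagger=I_j$.

In describing purifiers, a \emph{register} is a $d$-dimensional input register, and everything else is \emph{workspace}. A procedure \emph{holds} the registers that it has read and not yet emitted. If it never holds more than $L$, then it has delay $L$. To \emph{dump} a register is to emit it with a blank $\reg B$. We charge infidelity $1$ for each dumped register.

\subsection{Representation theory}

The irreducible representations $\V_\mu$ of $U(j)$ are indexed by integer vectors $\mu_1\ge\dots\ge\mu_j$. We write $\chi_\mu$ for the character and $|\mu|=\sum_i\mu_i$, and we call $\max_i|\mu_i|$ the \emph{width} of $\mu$. We use the following standard facts.
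\begin{itemize}
\item $\Det^m\otimes\V_\mu\cong\V_{\mu+(m,\dots,m)}$, and $\Det$ is the antisymmetric subspace of $(\C^j)^{\otimes j}$.
\item $\V_\mu$ occurs in $(\C^j)^{\otimes k}$ if and only if $\mu_j\ge0$ and $|\mu|=k$.
\item Width is preserved by duals and is subadditive under tensor products. If $\mu$ has width $w$, then $\dim\V_\mu\le(2w+1)^{j^2}$.
\item If $\mu$ is strictly decreasing, then $\chi_\mu(W)\tr W=\sum_{i=1}^j\chi_{\mu+e_i}(W)$.
\end{itemize}
We also need a consequence of Weyl's character formula and the Harish-Chandra integral~\cite{HC57}. Let $H_\mu$ be the diagonal matrix with entries $\mu_i+\frac{j+1}2-i$. For real $z$ and a Haar random unit vector $u\in\C^j$,
\begin{equation}\label{eq:hc}
\frac{\chi_\mu(\diag(e^z,1,\dots,1))}{\dim\V_\mu}\cdot\Big(\frac{\sinh(z/2)}{z/2}\Big)^{j-1}=\E_u e^{z\bra uH_\mu\ket u}.
\end{equation}

\subsection{Working in an unknown subspace}

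Call an instrument on $k$ registers and a workspace \emph{blind} if each Kraus operator has the form $\sum_{\pi\in S_k}P(\pi)\otimes T_\pi$, where $P(\pi)$ permutes the registers. Such operators preserve $S^{\otimes k}$ for every subspace $S\subseteq\C^d$. A purifier built from blind instruments and from $\Phi$ applied to fresh copies is therefore lossless.

\begin{lemma}[Blind implementation]\label{lem:blind}
Let $j\le d$. Let $\{T_i\}$ be operators on $(\C^j)^{\otimes k}$ and a workspace, with $\sum_iT_i^\dagger T_i\preceq I$, which commute with $Q^{\otimes k}$ for all $Q\in U(j)$. Then there is a blind instrument, with one additional outcome ``fail'', whose $i$-th Kraus operator acts as $T_i$ on $S^{\otimes k}$. This holds for every $j$-dimensional $S\subseteq\C^d$ and every unitary identification $S\cong\C^j$.
\end{lemma}

\begin{proof}
By Schur--Weyl duality, $T_i=\bigoplus_\lambda I_{\V_\lambda}\otimes T_{i,\lambda}$, where $\lambda\vdash k$ has at most $j$ rows and $T_{i,\lambda}$ acts on the Specht module and the workspace. Define $\widetilde T_i$ in dimension $d$ by the same blocks, and by zero on diagrams with more rows. Give the outcome ``fail'' the operator $(I-\sum_i\widetilde T_i^\dagger\widetilde T_i)^{1/2}$. All of these come from elements of $\C[S_k]$ tensored with workspace operators, and restriction to $S^{\otimes k}$ respects the action of $\C[S_k]$.
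\end{proof}

The same proof applies to continuous outcomes. We say that a representation \emph{fits in $k$ registers} if it is a finite sum of $\V_\mu$'s with $\mu_j\ge0$ and $|\mu|=k$. It then embeds equivariantly and isometrically into $(\C^j)^{\otimes k}$ tensored with a workspace on which $U(j)$ acts trivially. By Lemma~\ref{lem:blind}, any equivariant contraction between two representations that fit in $k$ registers is a Kraus operator of a blind instrument.

\subsection{Comparing two systems}\label{sec:compare}

A measurement with a matrix outcome $V$ is \emph{covariant} if acting on the system by $Q\in U(j)$ changes the law of $V$ to that of $QV$. Suppose two systems have covariant measurements with outcomes $U\in U(j)$ and $V\in\C^{j\times r}$. The POVM which reports only $U^{-1}V$ commutes with the joint action of $U(j)$, and so do the square roots of its densities. By Lemma~\ref{lem:blind}, it can be performed blindly. We call this \emph{comparing} the systems. To compute the law of its outcome, we may pretend that $U$ and $V$ were both measured.

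On $k$ pairs $\C^j\otimes\C^r$, we use the following covariant measurement. Perform Hayashi's measurement~\cite{Hay98}, returning a Haar random vector outside the symmetric subspace. Write the resulting unit vector in polar form as $\widehat M=(\widehat M\widehat M^\dagger)^{1/2}\,\widehat V$, and output $\widehat V$.

\begin{lemma}[Reading a purification]\label{lem:read}
Let $j\le r$. On $k$ copies of the purification $\sqrt\sigma\,V$, this measurement satisfies $\E\delta(\sqrt\sigma\,V,\sqrt\sigma\,\widehat V)\le12r^2/k$. If $j=r$, then $\widehat V=EV$, where the law of $E\in U(r)$ depends only on $\sigma$ and $k$.
\end{lemma}

\begin{proof}
Let $M=\sqrt\sigma\,V$. Hayashi's measurement has $\E\delta(M,\widehat M)=(jr-1)/(k+jr)\le r^2/k$; see~\cite[Section 5.1]{PSTW25}. Phases do not affect $\delta$, so assume $\tr(M^\dagger\widehat M)\ge0$. Then $\|M-\widehat M\|_F^2\le2\delta(M,\widehat M)$. The Araki--Yamagami inequality $\||A|-|B|\|_F\le\sqrt2\,\|A-B\|_F$~\cite{AY81} gives
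\[
\|\sqrt\sigma\,\widehat V-M\|_F\le\|\sqrt\sigma-(\widehat M\widehat M^\dagger)^{1/2}\|_F+\|\widehat M-M\|_F\le(1+\sqrt2)\|\widehat M-M\|_F.
\]
The first claim follows, since $\delta$ is at most the squared distance between unit vectors. The second follows from the covariance of Hayashi's measurement under rotations.
\end{proof}

\section{The tree purifier}\label{sec:simple}

We prove a seeded version of Theorem~\ref{thm:simple}, in which a few copies of a prescribed purification determine the purification of the whole stream. We will use it again in Section~\ref{sec:upper}.

\begin{proposition}[Seeded purification]\label{prop:seed}
Let $h=\lceil\log n\rceil$ and $k=\lceil96r^2h/\eps\rceil$, and suppose $n\ge36kh/\eps$. There is a procedure with the following guarantee for every $\rho$ of rank at most $r$ and every purification $\psi$ of $\rho$. It starts with $2k$ copies of $\psi$, reads $n-2k$ copies of $\rho$, and holds $O(kh+k/\eps)$ registers. Its $n$ outputs have average fidelity at least $1-\eps$ with $\psi$, and their $\reg A$-marginal is $\rho^{\otimes n}$.
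\end{proposition}

\begin{proof}
Run Figure~\ref{fig:tree} with $b=\lceil24k/\eps\rceil$. The input ends before the traversal does. A final leaf which receives more than $k$ copies is processed as usual, and everything else that remains is dumped. At most $2kh+3k+b$ registers are ever held. For the analysis, identify an $r$-dimensional subspace containing the support of $\rho$ with $\C^r$.

\emph{Fidelity.} Suppose a parent's pairs are copies of $\sqrt\rho\,V$. By Theorem~\ref{thm:twz}, we may regard its child's pairs as copies of $\sqrt\rho\,V'$ for a random $V'$. The comparison returns $Y=(E'V')^{-1}EV$, where $E$ and $E'$ are fresh independent samples from the law in Lemma~\ref{lem:read}. After rotation, the child's remaining pairs are copies of $\sqrt\rho\,WV$, with $W=E'^{-1}E$.

The number $\tr(\rho W)$ is the inner product of $E'\sqrt\rho$ and $E\sqrt\rho$. Each of these has expected infidelity $\E(1-|\tr\rho E|^2)\le12r^2/k$ with $\sqrt\rho$. Hence $\E(1-|\tr\rho W|^2)\le48r^2/k$. Let $\Gamma=\E[W\otimes\overline W]$. Then $\Gamma=A^\dagger A$ for the contraction $A=\E[E\otimes\overline E]$, so $0\preceq\Gamma\preceq I$ and $\Gamma^h\succeq I-h(I-\Gamma)$. A rotated pair at a leaf therefore has expected fidelity
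\[
\E|\tr(\rho W_h\cdots W_1)|^2=\tr\big((\rho\otimes\overline\rho)\,\Gamma^h\big)\ge1-\frac{48r^2h}k\ge1-\frac\eps2
\]
with $\psi$. The first $\ell$ leaves and their ancestors make up at most $2\ell+h$ nodes, and we need only consider $\ell\le n/b+1$. Each node accounts for at most $3k$ dumped registers. So at most $6kn/b+3k(h+2)\le\eps n/2$ registers are dumped.

\emph{Marginal.} Condition on the purifications entering one comparison, and average over its outcome. Its Kraus operators commute with every $Q^{\otimes2k}$, so these operators keep the expectations that they have in $\rho^{\otimes2k}$. They span the permutation-invariant operators, so after the random permutation the $2k$ registers are in the state $\rho^{\otimes2k}$. Every unmeasured pair is, conditioned on all the unitaries, an exact purification in tensor product with the rest. Neither conclusion depends on earlier outcomes. Averaging over the comparisons from last to first gives $\rho^{\otimes n}$.
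\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Take $h$ and $k$ as above, so that $kh/\eps=O(r^2\log^2(n)/\eps^2)$. If $n<36kh/\eps$, apply $\Phi$ to the whole input. Otherwise, apply $\Phi$ to the first $2k$ copies and use the result as the seed in Proposition~\ref{prop:seed}.
\end{proof}

\section{The lower bound}\label{sec:lower}

Throughout this section, $2\le r<d$ and $t^+=\min\{t+L,n\}$.

\subsection{A purifier cannot create copies}

Let $v_1,\dots,v_r\in\C^d$ be orthonormal and let $x\in[r]^n$. Give the purifier the input $v_{x_1}\otimes\dots\otimes v_{x_n}$, and measure each $\reg A_t$ in an orthonormal basis extending $v_1,\dots,v_r$. We say that $v_i$ is \emph{created by time $t$} if it occurs more often among the first $t$ outcomes than among the first $t^+$ inputs.

\begin{lemma}[Conservation law]\label{lem:conserve}
Fix $x$, $i$, and $t$.
\begin{enumerate}
\item If the purifier is lossless on $\Pi/r$ for every rank-$r$ projector $\Pi$, then $v_i$ is created by time $t$ with probability zero.
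\item For any purifier, if $n\ge\max\{8,r\}$, $d\ge n^{13}$, and $(v_1,\dots,v_r)$ is Haar random, then this probability is at most $n^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $i=1$, and let $a$ be the number of $1$'s among $x_1,\dots,x_{t^+}$.

For the first claim, let $T$ be a Kraus operator of the channel from the first $t^+$ inputs to $\reg A_1\cdots\reg A_t$. Losslessness gives $TS^{\otimes t^+}\subseteq S^{\otimes t}$ for every $r$-dimensional $S$. Pick a unit vector $w$ orthogonal to $v_1,\dots,v_r$. For $z\in\C$, put $v_1(z)=v_1+zw$ and $v_l(z)=v_l$ for $l>1$. Then
\[
T\big(v_{x_1}(z)\otimes\dots\otimes v_{x_{t^+}}(z)\big)=\sum_{y\in[r]^t}c_y(z)\,v_{y_1}(z)\otimes\dots\otimes v_{y_t}(z)
\]
for some scalars $c_y(z)$. Each coordinate of the left side is a polynomial in $z$ of degree at most $a$. The coordinate along $v_{y_1}\otimes\dots\otimes v_{y_t}$ is $c_y(z)$. Replacing each $v_1$ in this basis vector by $w$ gives the coordinate $c_y(z)z^{a'}$, where $a'$ is the number of $1$'s in $y$. If $a'>a$, then $c_y$ must vanish identically.

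For the second claim, we use the method of Ji, Liu, and Song~\cite{JLS18} for testing a state against spare copies. Condition on $v_2,\dots,v_r$, so that $v_1$ is Haar random in dimension $d'=d-r+1\ge n^{13}/2$. Let $p$ be the probability of creation. Given $a+n^9$ copies of $v_1$, use $a$ of them to run the purifier for $t$ steps, and test each output with the projector $\proj{v_1}$. With probability $p$, this yields $a+n^9+1$ exact copies.

Now replace each test by the symmetric subspace test on that output and the $n^9$ spare copies. A vector orthogonal to $v_1$ passes this test with probability $1/(n^9+1)$. So each replacement moves the final state, with outcomes recorded coherently, by at most $\sqrt{2/n^9}$ in norm. We now have a cloner which does not depend on $v_1$. Cloning $l$ copies of a Haar random state into $l+1$ has average fidelity at most $(l+1)/(l+d')$~\cite{Wer98}. Hence
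\[
p\le n\sqrt{2/n^9}+(n+n^9+1)/d'\le n^{-3}.\qedhere
\]
\end{proof}

\begin{proposition}[Exact purification is not online]\label{prop:exact}
A purifier which produces the output of Theorem~\ref{thm:twz} on every state of rank at most $r$ has delay at least $n-1$.
\end{proposition}

\begin{proof}
Such a purifier maps every input in $S^{\otimes n}$ into the symmetric subspace of $(S\otimes\C^r)^{\otimes n}$, for each $r$-dimensional $S$. Give it $v_1^{\otimes(n-1)}\otimes v_2$. By Lemma~\ref{lem:conserve} with $t=n$, exactly one outcome is $v_2$. By symmetry, it is the first outcome with probability $1/n$. If $L<n-1$, this contradicts the lemma with $t=1$.
\end{proof}

\subsection{Fluctuations of the stock}

We now assume the hypotheses of Theorem~\ref{thm:lower}. Let $\Pi$ project onto a Haar random $r$-dimensional subspace $S$, and let $\rho=\Pi/r$. Prepare input $t$ as half of a maximally entangled state between $S$ and a reference register $\reg R_t$.

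Let $b=\lceil\sqrt n\rceil$, and let $h$ be the largest integer with $N:=4^hb\le n/2$. For $\eps_0$ small enough, the hypothesis on $n$ gives
\begin{equation}\label{eq:params}
N>n/8,\qquad h\ge\tfrac18\log n,\qquad h/b\le n^{-1/4}\le\eps/r^3.
\end{equation}
The purification $\psi$ in Definition~\ref{def:online} need not be jointly defined with measurements of the $\reg R_t$. We first replace it by one that is.

\begin{lemma}[Measuring the purification]\label{lem:phi}
There is a measurement of outputs $N+1,\dots,n$, depending on $S$, which returns a purification $\phi$ of $\rho$ such that
\[
\E\avg_{t\le N}\ev{I-\phi_t}\le36\eps.
\]
Here $\phi_t$ denotes the projector $\phi$ on output $t$, and $\ev\cdot$ is expectation in the state conditioned on $S$ and $\phi$.
\end{lemma}

\begin{proof}
For each $t>N$, test whether $\reg A_t$ lies in $S$. If not, set $G_t=0$. Otherwise, measure the pair with the uniform POVM on $S\otimes\C^r$, and on outcome $v$ set $G_t=(r^2+1)\proj v-\Pi\otimes I$. This is an unbiased estimator of the state's restriction to $S\otimes\C^r$.

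Condition on $(\omega',\psi)$ from Definition~\ref{def:online}. For $t\ne t'$,
\[
\E\tr\big((G_t-\psi)(G_{t'}-\psi)\big)=\tr\big(\omega'(\Pi_t\Pi_{t'}\mathrm{SWAP}_{tt'}-\psi_t-\psi_{t'}+I)\big)\le\tr\big(\omega'(2I-\psi_t-\psi_{t'})\big).
\]
Also $\|G_t-\psi\|_F^2\le4r^4$. At least $n/2$ outputs are measured, so $G=\avg_{t>N}G_t$ satisfies $\E\|G-\psi\|_F^2\le4\eps+8r^4/n\le5\eps$. Let $\phi$ be a purification of $\rho$ closest to $G$ in Frobenius norm. Then $\E\delta(\psi,\phi)\le10\eps$. The first $N$ outputs have average infidelity at most $8\eps$ with $\psi$, so the claim follows from~\eqref{eq:triangle}.
\end{proof}

Let $u$ be a Haar random unit vector in $S$, independent of $\phi$ given $S$. Let $P_t=\proj u$ on $\reg A_t$ and $P'_t=\proj{\overline u}$ on $\reg R_t$. The \emph{stock} at time $t\le N$ is the observable
\[
X_t=\sum_{t'\le t^+}P'_{t'}-\sum_{t'\le t}P_{t'}.
\]
These observables commute. Measuring the references in a basis containing $\overline u$ prepares an input as in Lemma~\ref{lem:conserve}, and $X_t<0$ means that $u$ was created by time $t$.

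Divide $[N]$ recursively into quarters. Level $l\in\{0,\dots,h\}$ consists of $4^l$ intervals. For an interval $J$ with consecutive quarters $J_1,\dots,J_4$, define
\[
M_J=\min_{t\in J}X_t,\qquad D_J=M_{J_1}-M_{J_3}.
\]
Write $\E_l$ for the average over $S$, $\phi$, $u$, and a uniform interval $J$ of level $l$. Put $\Delta_l=\E_l\ev{|D_J|}$.

\begin{lemma}[Stock fluctuations add linearly]\label{lem:stock}
$\sum_{l<h}\Delta_l\le4(L+\Lambda+1)/r$.
\end{lemma}

\begin{proof}
Since $M_J=\min_iM_{J_i}$, we have $\frac14\sum_iM_{J_i}-M_J\succeq\frac14|D_J|$. Averaging and summing over levels gives
\[
\frac14\sum_{l<h}\Delta_l\le\E\avg_{t\le N}\ev{X_t}-\E\ev{M_{[N]}}.
\]
Since $\E_u\proj u=\Pi/r$, we have $\E\ev{X_t}\le(L+\Lambda)/r$. By Lemma~\ref{lem:conserve} and a union bound, $M_{[N]}$ is negative with probability at most $n^{-2}$. It is always at least $-n$, so $\E\ev{M_{[N]}}\ge-1/n\ge-1/r$.
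\end{proof}

\subsection{Fluctuations of the phase}

On one output pair, let $P=\proj u\otimes I$, and define
\[
\ket\xi=(P-\tfrac1rI)\ket\phi,\qquad Z=P\phi(I-P),\qquad a=\ket\phi\bra\xi.
\]
Then $Z-Z^\dagger=a^\dagger-a$ and $\E_u\ket\xi=0$. Because $\phi$ is maximally entangled on $S\otimes\C^r$, the second moment of $u$ gives $\E_uP\phi P=(\phi+\Pi\otimes I/r)/(r(r+1))$. It follows that $\E_u\proj\xi=(\Pi\otimes I-\phi)/(r^2(r+1))$, and so
\begin{equation}\label{eq:moments}
\E_ua^\dagger a\preceq\frac{I-\phi}{r^3},\qquad
\E_uZZ^\dagger\preceq\frac I{r^2},\qquad
\E_uZ=\frac{r-1}{r^2}\phi-\E_u\proj\xi\succeq\frac I{2r}-\frac{I-\phi}r.
\end{equation}
Write $Z_J=\avg_{t\in J}Z_t$. The following observable compares the phase of $u$ in the second and fourth quarters of $J$:
\[
\Theta_J=i(Z_{J_2}-Z_{J_2}^\dagger)-i(Z_{J_4}-Z_{J_4}^\dagger).
\]
Put $\theta_l=\E_l\ev{\Theta_J^2}$.

\begin{lemma}[Phase fluctuations add in squares]\label{lem:phase}
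$\sum_{l<h}\theta_l\le1200\,\eps/r^3$.
\end{lemma}

\begin{proof}
Let $w_J=\frac4{|J|}(1_{J_2}-1_{J_4})\in\mathbb R^N$ and $A_J=\sum_tw_J(t)\,a_t$. Then $\Theta_J=i(A_J^\dagger-A_J)$ and $\|w_J\|^2=8/|J|\le2/b$. Operators on different outputs commute, so
\[
\Theta_J^2\preceq4A_J^\dagger A_J+2[A_J,A_J^\dagger]\preceq4A_J^\dagger A_J+(4/b)I.
\]
Each $w_J$ sums to zero and is constant on each quarter of $J$. Hence these vectors are mutually orthogonal across all levels. Bessel's inequality gives
\[
\sum_{l<h}\ \avg_{J\text{ of level }l}A_J^\dagger A_J=\frac8N\sum_J\frac{A_J^\dagger A_J}{\|w_J\|^2}\preceq8\avg_{t\le N}a_t^\dagger a_t.
\]
By~\eqref{eq:moments} and Lemma~\ref{lem:phi}, $\sum_l\theta_l\le32\cdot36\eps/r^3+4h/b$. Now apply~\eqref{eq:params}.
\end{proof}

\begin{lemma}[Uncertainty relation]\label{lem:uncertainty}
For each $l<h$, we have $8r\sqrt{\theta_l}\,(1+40\Delta_l)\ge1$.
\end{lemma}

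\begin{proof}
The stocks at times in $J_1$ do not involve the outputs in $J_2\cup J_4$. The stocks at times in $J_3$ involve them only through the common term $-\sum_{t\in J_2}P_t$. So $D_J$ equals $\sum_{t\in J_2}P_t$ plus an operator acting trivially on these outputs. Conjugation by $e^{i\tau D_J}$ therefore multiplies $Z_{J_2}$ by $e^{i\tau}$ and fixes $Z_{J_4}$. Equivalently,
\[
\Theta_Je^{i\tau D_J}-e^{i\tau D_J}\Theta_J=2\sin(\tau/2)\,C_Je^{i\tau D_J},\qquad\text{where } C_J=e^{i\tau/2}Z_{J_2}+e^{-i\tau/2}Z_{J_2}^\dagger.
\]
Set $\tau=1/(1+40\Delta_l)\le1$. By Cauchy--Schwarz and $|e^{ix}-1|^2\le2|x|$,
\[
\sqrt{\ev{\Theta_J^2}}\ge\sin(\tau/2)\,|\ev{C_Je^{i\tau D_J}}|\ge\sin(\tau/2)\Big(\ev{C_J}-\sqrt{2\tau\ev{C_J^2}\ev{|D_J|}}\Big).
\]
We bound the two moments of $C_J$ using~\eqref{eq:moments}. The second quarters at level $l$ cover a quarter of $[N]$, so for small $\eps_0$,
\[
\E\nolimits_l\ev{C_J}\ge\frac{2\cos(1/2)}r\Big(\frac12-4\cdot36\eps\Big)\ge\frac{0.8}r.
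\]
Next, $C_J^2\preceq4Z_{J_2}Z_{J_2}^\dagger+2[Z_{J_2}^\dagger,Z_{J_2}]\preceq4\avg_{t\in J_2}Z_tZ_t^\dagger+(2/b)I$, and so $\E_l\ev{C_J^2}\le5/r^2$. Averaging and applying Cauchy--Schwarz again,
\[
\sqrt{\theta_l}\ge\sin(\tau/2)\cdot\frac{0.8-\sqrt{10\tau\Delta_l}}r\ge0.47\tau\cdot\frac{0.3}r\ge\frac\tau{8r}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Combine Lemmas~\ref{lem:stock}, \ref{lem:phase}, and~\ref{lem:uncertainty} with the convexity of $x^{-1/2}$:
\[
h+\frac{160(L+\Lambda+1)}r\ge\frac1{8r}\sum_{l<h}\theta_l^{-1/2}\ge\frac{h^{3/2}}{8r\sqrt{\sum_l\theta_l}}\ge\frac{h^{3/2}}{280}\sqrt{\frac r\eps}.
\]
For small $\eps_0$, the quantity $h+160/r$ is at most half the right side. The theorem follows from $h\ge\frac18\log n$.
\end{proof}

\section{An optimal purifier}\label{sec:upper}

We construct a purifier with error $O(\eps)$. Rescaling $\eps$ then proves Theorem~\ref{thm:upper}. Set
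\[
g=\lceil\sqrt{\log n}\,\rceil,\qquad h=g^2,\qquad q=\lceil g/\sqrt\eps\,\rceil,\qquad\beta=2^{-3g},\qquad s=\beta^{-2r^2}.
\]
By hypothesis, $g$ exceeds a large constant power of $r/\eps$. In particular, each fixed polynomial in $r$, $1/\eps$, and $g$ that appears below is at most $2^{g/2}$, and $n\ge2^{(g-1)^2}\ge2^gs$.

\subsection{Distilling determinants}

Our frames are made from copies of the antisymmetric state on a leading eigenspace of $\rho$. Let $p_1\ge\dots\ge p_r\ge p_{r+1}=0$ be the leading eigenvalues of $\rho$, and let $\alpha_i$ be their $i$-th elementary symmetric polynomial, with $\alpha_0=1$.

Testing $i$ registers for antisymmetry is a blind measurement. On $\rho^{\otimes i}$ it succeeds with probability $\alpha_i$. It then leaves the antisymmetric state on a random set of $i$ eigenvectors, chosen with probability proportional to the product of their eigenvalues. We call this output a \emph{determinant}. It is \emph{clean} if the set consists of the first $i$ eigenvectors.

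\begin{lemma}[Finding a spectral gap]\label{lem:gap}
There is a blind procedure which holds at most $r$ registers, dumps $O(r^2s\log(r/\eps))$ of them, and returns $j\in[r]$. With probability at least $1-\eps$, the following hold: $\alpha_j\ge s^{-1/2}$; $\sum_{i>j}p_i\le\beta$; and a determinant on $j$ registers is clean with probability at least $1-\beta$.
\end{lemma}

\begin{proof}
Repeat the antisymmetry tests to estimate each $\alpha_i$ to within $\beta^{r^2}=s^{-1/2}$. Hoeffding's inequality gives the stated cost. Return the $j\in[r]$ with the largest estimated score $\alpha_j\beta^{-j^2}$.

Each score is estimated to within $1$, and the score of $i=1$ is $1/\beta\ge4$. So the true score of $j$ is at least half that of every $i\in\{0,\dots,r+1\}$. Taking $i=1$ gives $\alpha_j\ge\beta^{r^2}$. Taking $i=j\pm1$ gives $\alpha_{j-1}\alpha_{j+1}\le4\beta^2\alpha_j^2$. Since $p_1\cdots p_i\le\alpha_i\le2^rp_1\cdots p_i$, we obtain
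\[
p_{j+1}/p_j\le4^{r+1}\beta^2\le2^{-r}\beta.
\]
Both the tail weight and the probability of an unclean determinant are at most $2^rp_{j+1}/p_j$.
\end{proof}

The purifier begins by running this procedure. If $j=1$, it appends a fixed state $\ket1_{\reg B}$ to each later copy. The result has fidelity $p_1^2\ge1-2\beta$ with a fixed purification. From now on, assume $j\ge2$, and identify the span of the first $j$ eigenvectors with $\C^j$. A clean determinant is then a copy of the one-dimensional representation $\Det$ of $U(j)$. Set
\[
K=4qj,\qquad m=\lceil32Kg/\sqrt j\,\rceil\ge3K.
\]

\subsection{Reference frames}

A \emph{frame} is a system with Hilbert space $L^2(U(j))$, on which $Q$ acts by $F(U)\mapsto F(Q^{-1}U)$. Measuring its position $U$ is a covariant measurement. Let $\F_w$ be the span of the matrix coefficients of the $\V_\mu$ with $|\mu|=0$ and width at most $w$. Products of functions in $\F_w$ and $\F_{w'}$ lie in $\F_{w+w'}$. The representation $\Det^{3K}\otimes\F_{3K}$ fits in $3jK$ registers. We call these registers, together with their workspace, a \emph{packet}.

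\begin{lemma}[A concentrated wavefunction]\label{lem:pointer}
There is a unit vector $f=\sum_\lambda c_\lambda\chi_\lambda\in\F_K$, with real $c_\lambda$, such that the following holds. If $W_1,\dots,W_t$ are independent with density $|f|^2$, then for every state $\sigma$ on $\C^j$,
\[
\E\big(1-|\tr(\sigma W_1\cdots W_t)|^2\big)\le7t/q^2.
\]
The density $|f|^2$ is invariant under conjugation and inversion.
\end{lemma}

\begin{proof}
For integers $x_1,\dots,x_{j-1}$ with $|x_i|<q$, set
\[
\lambda_i=q(j+3-2i)+x_i\quad(i<j),\qquad\lambda_j=-3q(j-1)-\sum_ix_i,\qquad c_\lambda=\prod_{i<j}\frac{\cos(\pi x_i/2q)}{\sqrt q}.
\]
Each such $\lambda$ is strictly decreasing, sums to zero, and has width at most $K$. Also $\sum c_\lambda^2=1$. The invariance holds because $f$ is a class function with $f(W^{-1})=\overline{f(W)}$.

View $c$ as a unit vector in $\ell^2(\mathbb Z^{j-1})$. Let $c^{(i)}$ be its translate by one step in coordinate $i<j$, and let $c^{(j)}=c$. Then $\|c^{(i)}-c\|^2\le2q\cdot q^{-1}(\pi/2q)^2\le5/q^2$. By the rule for $\chi_\lambda\tr W$ and the orthonormality of characters,
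\[
1-\frac{\E|\tr W_1|^2}{j^2}=1-\big\|\avg_ic^{(i)}\big\|^2\le\avg_i\|c^{(i)}-c\|^2\le\frac5{q^2}.
\]
By conjugation invariance, the channel $X\mapsto\E W_1XW_1^\dagger$ is depolarizing. Its parameter $p$ satisfies $p(1-j^{-2})\le5/q^2$, so $p\le7/q^2\le1$. Applying it $t$ times to half of a purification of $\sigma$ leaves fidelity at least $(1-p)^t$.
\end{proof}

To \emph{spawn} a child $v'$ from a frame $v$ is to add a new frame and multiply the wavefunction by $f(U_v^{-1}U_{v'})$. This is an isometry which commutes with the simultaneous action of $U(j)$ on all the frames. Starting from the constant function, spawning along a rooted tree produces
\begin{equation}\label{eq:omega}
\Omega=\prod_{\text{edges }(v,v')}f(U_v^{-1}U_{v'}).
\end{equation}
Our trees have degree at most $3$, so each frame lies in $\F_{3K}$.

Storing $g$ frames in separate packets would take $3jKg$ registers. We save a factor of $\sqrt j$ by storing them together. For a set $\Sigma$ of frames, let $\mathcal G_\Sigma\subseteq\F_{3K}^{\otimes\Sigma}$ be the sum of the isotypic components with $\mu_j\ge-m$. Then $\Det^m\otimes\mathcal G_\Sigma$ fits in $jm$ registers.

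\begin{lemma}[Shared storage]\label{lem:share}
Let $\Sigma$ be a path with at most $g+1$ vertices in a finite rooted tree of degree at most $3$. In the state $\Omega$, the frames in $\Sigma$ lie outside $\mathcal G_\Sigma$ with probability at most $e^{-6g}$.
\end{lemma}

\begin{proof}
Let $\gamma_\mu$ be the probability of the isotypic component $\mu$, and define
\[
\varphi(Q)=\int\overline{f(W)}f(QW)\,dW=\sum_\lambda c_\lambda^2\,\frac{\chi_\lambda(Q)}{\dim\V_\lambda}.
\]
Let $Q$ act on the frames in $\Sigma$ only. This changes only the factors of~\eqref{eq:omega} on edges with exactly one endpoint in $\Sigma$. To compute $\bra\Omega Q\ket\Omega$, integrate out the frames outside $\Sigma$, starting with those farthest from it. An edge disjoint from $\Sigma$ contributes $1$. An edge from $\Sigma$ to a child contributes $\varphi(Q)$, and an edge to a parent contributes $\varphi(Q^{-1})$. The result is a class function of $Q$. Averaging over conjugates therefore gives
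\begin{equation}\label{eq:char}
\sum_\mu\gamma_\mu\,\frac{\chi_\mu(Q)}{\dim\V_\mu}=\varphi(Q)^{n_1}\varphi(Q^{-1})^{n_2},\qquad n_1+n_2\le g+3.
\end{equation}
Both sides are Laurent polynomials in the eigenvalues of $Q$. So we may substitute $Q=\diag(e^{-z},1,\dots,1)$ with $z=\sqrt j/(4K)$.

For the right side, let $\lambda$ occur in $f$. Then $H_\lambda$ is traceless and $\|H_\lambda\|_\infty\le2K$. Let $y\in\C^j$ be a complex Gaussian vector with covariance $I/j$. Its length is independent of its direction and has mean square $1$. By~\eqref{eq:hc} and Jensen's inequality,
\[
\frac{\chi_\lambda(Q^{\pm1})}{\dim\V_\lambda}\le\E e^{\mp z\bra yH_\lambda\ket y}=\det\Big(I\pm\frac zjH_\lambda\Big)^{-1}\le\exp\Big(\frac{z^2}{j^2}\tr H_\lambda^2\Big)\le e^{1/4}.
\]
Here we used $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. So the right side of~\eqref{eq:char} is at most $e^{(g+3)/4}\le e^g$.

Every term on the left side is nonnegative. If $\mu_j<-m$, then $\chi_\mu(Q)\ge e^{zm}\ge e^{8g}$, because $\V_\mu$ has a weight with first coordinate $\mu_j$. Every $\mu$ that occurs has width at most $3K(g+1)$, so $\dim\V_\mu\le(6K(g+1)+1)^{j^2}\le e^g$. Hence $\sum_{\mu_j<-m}\gamma_\mu\le e^{-6g}$.
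\end{proof}

\subsection{The purifier}

Figure~\ref{fig:fanout} turns one packet into $2^g$ packets with nearby frames. Each of its operations is an equivariant contraction between representations that fit in the same number of registers, so we can implement it blindly. If an operation fails, we continue on the same schedule with whatever the registers contain.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.93\textwidth}{
Given a packet whose frame lies in $\F_K$:
\begin{enumerate}
\item Add $m-3K$ fresh determinants. Make the frame the root of a binary tree of depth $g$.
\item Traverse the tree depth-first. Store the frames on the current path $\Sigma$ as $\Det^m\otimes\mathcal G_\Sigma$.
\begin{enumerate}
\item On moving down to a child, spawn it.
\item On moving up from a node $v$, add $3K$ fresh determinants and project the other frames onto $\mathcal G_{\Sigma\setminus\{v\}}$. The state now lies in
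\[
(\Det^m\otimes\mathcal G_{\Sigma\setminus\{v\}})\otimes(\Det^{3K}\otimes\F_{3K}).
\]
Split off the second factor as a packet. Hand it out if $v$ has depth $g$, and dump it otherwise.
\end{enumerate}
\item Dump the remaining $jm$ registers.
\end{enumerate}}}
\caption{The fan-out procedure. A frame that is handed out has no children, so it lies in $\F_K$.}
\label{fig:fanout}
\end{figure}

Let $k$ be the parameter of Proposition~\ref{prop:seed} for a stream of length $s$. Thus $k=O(r^4g/\eps)$, and the hypothesis of that proposition holds. Let $I_{j,r}$ consist of the first $j$ rows of $I_r$. The full purifier is given in Figure~\ref{fig:optimal}.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.93\textwidth}{
\begin{enumerate}
\item Choose $j$ using Lemma~\ref{lem:gap}. Whenever a determinant is needed, test fresh groups of $j$ copies until one passes, dumping the others.
\item Make a packet from $3K$ determinants and the constant function.
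\item Apply fan-out recursively to depth $g$, suspending each call while a packet it has handed out is processed. This traverses a binary tree of depth $h=g^2$.
\item When the packet of leaf $\ell$ is handed out:
\begin{enumerate}
\item Read $3k$ copies and apply $\Phi$.
\item Compare the packet with $k$ of these pairs, obtaining $U_\ell^{-1}\widehat V_\ell$. Choose $Y_\ell\in U(r)$ with $U_\ell^{-1}\widehat V_\ell Y_\ell=I_{j,r}$, or $Y_\ell=I$ on failure. Dump the measured registers.
\item Rotate the other $2k$ pairs by $Y_\ell$, and use them to seed Proposition~\ref{prop:seed} for $s$ outputs.
\end{enumerate}
\item When the input ends, dump everything still held.
\end{enumerate}}}
\caption{The optimal purifier.}
\label{fig:optimal}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The purifier uses only blind instruments and $\Phi$ on fresh copies, so it is lossless whatever its outcomes are.

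\emph{Delay.} At most $g$ calls to fan-out are open at once. Together they hold at most
\[
g\cdot jm=O(j^{3/2}qg^2)=O\big((r\log n)^{3/2}/\sqrt\eps\big)
\]
registers. The packet being split off and the antisymmetry test hold $O(r^2q)$ more. A leaf holds $O(r^2\log^2(s)/\eps^2)=O(r^6g^2/\eps^2)$. These last two quantities are $O(g^3)$.

For the rest of the proof, condition on a value of $j$ satisfying Lemma~\ref{lem:gap}. This costs error $\eps$. It is convenient to extend the input indefinitely. The actual run agrees with this extended run until input $n$ has been read.

\emph{Dumped registers.} At most $n/s+1$ leaves are reached, and hence at most $2(n/s+1)+h$ nodes. Each node requests at most $2m$ determinants, and each determinant takes at most $r\sqrt s$ copies in expectation. We also charge for Lemma~\ref{lem:gap}, for $k$ registers per leaf, and for the whole of an unfinished leaf. The expected total is
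\[
\mathrm{poly}(r,1/\eps,g)\cdot(n/\sqrt s+s)\le\eps n.
\]

\emph{Reduction to two leaves.} Regard the output of $\Phi$ at leaf $\ell$ as copies of $\sqrt\rho\,V_\ell$ for a random $V_\ell\in U(r)$. The seed at that leaf is then exactly $2k$ copies of the purification $\psi_\ell=\sqrt\rho\,V_\ell Y_\ell$. Conditioned on all the $\psi_\ell$, the $s$ outputs of leaf $\ell$ have average infidelity at most $\eps$ with $\psi_\ell$, by Proposition~\ref{prop:seed}. In Definition~\ref{def:online}, take $\psi=\psi_1$, and take $\omega'$ to be the output conditioned on the $\psi_\ell$. At most $n/s$ leaves are completed. By~\eqref{eq:triangle}, it suffices to show for each fixed $\ell$ that
\begin{equation}\label{eq:goal}
\E\delta(\psi_1,\psi_\ell)=O(\eps).
\end{equation}

\emph{Idealizing the process.} In the extended run, the determinants are independent. The joint law of $(\psi_1,\psi_\ell)$ depends only on the operations at these two leaves and on the at most $2g$ calls to fan-out above them. All other packets can be traced out. We make three changes to this part of the process.
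\begin{enumerate}
\item Make every determinant clean. At most $3K+2g(m+3K\cdot2^{g+1})\le2^{2g}$ are involved, so the law changes by at most $2^{2g}\beta=2^{-g}$ in total variation.
\item Omit the projections onto the spaces $\mathcal G_\Sigma$, keeping the frames as abstract systems. Without these projections, the frames are always in a state of the form~\eqref{eq:omega}. By Lemma~\ref{lem:share}, each projection moves that state by at most $e^{-3g}$ in norm. There are at most $2g\cdot2^{g+1}$ projections. By the triangle inequality, the branch on which they all succeed is within $4g2^ge^{-3g}$ of the ideal state, and the law changes by $O(g2^ge^{-3g})$.
\item Replace each of the $2k$ measured pairs by its normalized projection onto $\C^j\otimes\C^r$. At leaf $\ell$ this is $\sqrt\sigma\,I_{j,r}V_\ell$, where $\sigma$ is the normalized restriction of $\rho$ to $\C^j$. Each replacement has infidelity at most $\beta$, so the law changes by at most $\sqrt{2k\beta}$.
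\end{enumerate}
The total change is $O(\eps)$, so it suffices to prove~\eqref{eq:goal} for the ideal process.

\emph{The ideal process.} We may now treat the frame positions as sampled from $|\Omega|^2$, and $\widehat V_\ell$ as the outcome of the measurement in Lemma~\ref{lem:read}. Consider the chain of unit vectors
\[
\psi_\ell=\sqrt\rho\,V_\ell Y_\ell,\qquad\sqrt\sigma\,I_{j,r}V_\ell Y_\ell,\qquad\sqrt\sigma\,\widehat V_\ell Y_\ell=\sqrt\sigma\,U_\ell I_{j,r}.
\]
The first two have infidelity at most $\beta$. The last two have expected infidelity at most $12r^2/k\le\eps$. The same holds at leaf $1$.

The two leaves are joined by a path of at most $2h$ edges. Since $|f|^2$ is invariant under inversion, $U_1^{-1}U_\ell$ is a product of at most $2h$ independent samples from $|f|^2$, and it is independent of $U_1$. Lemma~\ref{lem:pointer}, applied to the state $U_1^{-1}\sigma U_1$, gives
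\[
\E\delta(\sqrt\sigma\,U_1I_{j,r},\ \sqrt\sigma\,U_\ell I_{j,r})\le14h/q^2\le14\eps.
\]
The triangle inequality for $\sqrt\delta$ now yields~\eqref{eq:goal}.
\end{proof}

\end{document}
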